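\documentclass[preprint,12pt]{elsarticle}

\usepackage{latexsym,amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Learning a nonlinear differential equation from any initial guess
via the choice of the time measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fitting a differential equation to a trajectory by gradient descent is a
non-convex problem. The paper shows that its global behaviour is decided by the
measure that weights the observation times. For nonlinear equations that are
affine in their parameters, a sufficiently discounting measure makes the loss
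convex up to a factor arbitrarily close to one, for arbitrary data. No fixed
measure serves all such equations, but a random measure, redrawn in every step,
can. We characterize these random measures by a necessary and sufficient moment
condition. Under this condition, stochastic gradient descent with a constant
step converges almost surely to an exact fit of noiseless data from every initial
guess, and it is stable under noise. A uniformly chosen time point satisfies the
condition, and so does a random normal window with uniform expectation. Hidden
states can trap the descent under every measure. We prove that these traps can be
removed for every polynomial or rational system with one observed component, by
fitting a single scalar equation with more parameters on a short time window.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Differential equations can be trained like neural networks: the solution is
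compared with data, and the adjoint equation returns the gradient of the loss
\cite{Chen}. The weak point of the method is that the loss has local minima, and
becomes rougher as the time horizon grows \cite{Ribeiro,Aceituno,Turan}. Fekete,
Moln\'ar and Simon \cite{FMS} write the loss as an integral with respect to a
probability measure $\sigma$ on the time interval, and they end their paper with
an empirical observation. The descent may get stuck when it starts far from the
true parameters, and it helps to replace $\sigma$ in each step by a random normal
distribution whose expectation is approximately uniform. We determine which
random measures make the descent globally convergent, and what a fixed measure
can achieve.

The setting is the following. The initial condition and the parameters of an
equation form a vector $\xi$ in a compact convex search space $\Sp\subset\R^N$,
which may be arbitrarily large. The initial time is fixed at $0$. The observed
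part of the solution, called the output, is $y_\xi\colon[0,1]\to\R^p$. Given data
$y$, the loss is
\[
  \Lo_\sigma(\xi)=\int_{[0,1]}|y_\xi(t)-y(t)|^2\,d\sigma(t).
\]
We study the iteration
\begin{equation}
  \xi_{k+1}=\Pi\bigl(\xi_k-\eta\,(\nabla\Lo_{\sigma_k}(\xi_k)+\zeta_k)\bigr),
  \label{eq:sgd}
\end{equation}
where $\Pi$ is the Euclidean projection onto $\Sp$, $\eta>0$ is a constant step
size, and $\zeta_k$ is the error of the computed gradient. The measures $\sigma_k$
are either all equal, or independent copies of a random probability measure.

A simple example is the rotation $\dot x=i\theta x$, $x(0)=1$, with data generated
by $\theta^*$. Put $\omega=\theta-\theta^*$. The uniform measure gives the loss
$2-2\sin(\omega)/\omega$, which has infinitely many local minima. The density
$\lambda e^{-\lambda t}$ on the half-line gives $2\omega^2/(\lambda^2+\omega^2)$,
which has only one. We will see that this effect needs neither linearity nor
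stability.

The closest global result we know is that of Hardt, Ma and Recht \cite{HMR}.
They prove that gradient descent on the output error learns a class of stable
\emph{linear} systems, and that extra parameters enlarge the class. Sattar and
Oymak \cite{SO} treat stable nonlinear systems, but with a one-step prediction
loss. Patil \cite{Patil} analyses adjoint gradients on short windows and obtains
ultimate bounds, using a remainder that is quadratic in the parameter error. For
equations affine in the parameters, inserting the data into the vector field
gives a convex problem \cite{Bonilla}, which says nothing about the landscape of
$\Lo_\sigma$. Our estimate for a fixed measure is the tangential cone condition of
\cite{HNS}. Kaltenbacher, Nguyen and Scherzer \cite{KNS} verify it on small balls
for fully observed evolution equations, by the same subtraction of the linearized
equation that we use. Exponential weights as a way to make a local estimate global
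go back to Bielecki \cite{Bielecki}, and Carleman weights are used to convexify
equation residuals in \cite{BKK}. Finally, constant-step stochastic gradient
descent on a general non-convex loss can be absorbed in sets that contain no global
minimum \cite{SZ}, so randomness alone does not explain the observation of
\cite{FMS}.

In Section~\ref{sec:general} we compare the output error with its linearization.
Section~\ref{sec:fixed} treats a fixed measure, and Section~\ref{sec:random} a
random one. In Section~\ref{sec:application} we turn to systems with hidden
states, and Section~\ref{sec:examples} covers the two test problems of \cite{FMS}.

To our knowledge, the following three results are new. The main one is that a
random measure makes \eqref{eq:sgd} globally convergent for all analytic equations
affine in the parameters \emph{if and only if}
\begin{equation}
  \Prob\left(\int t^{j+1}\,d\sigma<\varepsilon\int t^{j}\,d\sigma\right)>0
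  \qquad\text{for all integers } j\ge0 \text{ and all }\varepsilon>0,
  \label{eq:moment}
\end{equation}
see Theorems~\ref{thm:random} and~\ref{thm:necessary}. The second is that, for
each such equation, an explicit fixed measure makes the loss almost convex, with
explicit convergence rates (Theorem~\ref{thm:fixed}). The third is that the
observed component of every rational system can be learned from a loss without
spurious stationary points (Theorem~\ref{thm:rational}). None of these results
assumes stability, identifiability or a good initial guess.

\section{General approach}
\label{sec:general}

We assume throughout that the solutions exist on $[0,1]$ for all $\xi\in\Sp$. The
equations are smooth, so $\xi\mapsto y_\xi$ is a $C^2$ map from a neighbourhood of
$\Sp$ to $C([0,1],\R^p)$. We write $|\cdot|$ for Euclidean and operator norms,
$\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$, and
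\[
  J_\xi(t)=\partial_\xi y_\xi(t),\qquad
  M=\max_{\xi\in\Sp,\ t\in[0,1]}|J_\xi(t)|,\qquad
  D=\operatorname{diam}\Sp .
\]
The gradient computed by the adjoint equation is
$\nabla\Lo_\sigma(\xi)=2\int J_\xi^{\top}(y_\xi-y)\,d\sigma$. To an ordered pair
$(\xi,\xi')$ of points of $\Sp$ we assign the functions
\[
  e=y_\xi-y_{\xi'},\qquad v=J_\xi\,(\xi-\xi').
\]
If $y=y_{\xi'}$, then
$\langle\nabla\Lo_\sigma(\xi),\xi-\xi'\rangle=2\int\langle e,v\rangle\,d\sigma$.
Hence the negative gradient points towards $\xi'$ when $v$ resembles $e$ where
$\sigma$ has its mass. The main idea is that $v$ resembles $e$ at early times,
however far apart $\xi$ and $\xi'$ are. We show this for two classes of equations.

An \emph{affine model} has the form
\begin{equation}
  \dot x=Ax+f(t,Hx,\theta),\qquad x(0)=x_0,\qquad y_\xi=Hx,\qquad \xi=(x_0,\theta),
  \label{eq:affine}
\end{equation}
where $A,H$ are given matrices, $|H|\le1$, and $f(t,w,\theta)$ is smooth and affine
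in $\theta$. With $A=0$ and $H=I$, this is an arbitrary fully observed equation
that is affine in its parameters, such as a mass action network or the Lorenz
system. Hidden states are allowed if they enter through $A$, as in the observer
form of \cite{KI}. Let $\ell$ and $G$ bound $|\partial_wf|$ and
$|\partial_\theta f|$ for $t\in[0,1]$, for $w$ in the convex hull of the values of
all outputs, and for all $\theta$ occurring in $\Sp$. Put
\[
  \Lambda=|A|+2\ell .
\]
Existence on $[0,1]$ can always be enforced by a cutoff. For this we replace
$f(t,w,\theta)$ by $f(t,\chi(w),\theta)$, where $\chi$ is smooth, bounded together
with its derivative, and equal to the identity near the values of the true output.

\begin{prop}
\label{prop:volterra}
In an affine model, every pair in $\Sp$ satisfies
\[
  |v(t)-e(t)|\le\Lambda\int_0^t\exp(\Lambda(t-s))\,|e(s)|\,ds,\qquad 0\le t\le1 .
\]
\end{prop}

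\begin{proof}
Let $X=x_\xi-x_{\xi'}$ and $Y=\partial_\xi x_\xi\,(\xi-\xi')$, so that $e=HX$,
$v=HY$ and $X(0)=Y(0)$. Since $f$ is affine in $\theta$,
\[
  g:=f(t,y_\xi,\theta)-f(t,y_\xi,\theta')
    =\partial_\theta f(t,y_\xi,\theta)(\theta-\theta').
\]
Thus the same forcing term appears in the two equations
\[
  \dot X=AX+B_1e+g,\qquad \dot Y=AY+B_2v+g,
\]
where $B_1=\int_0^1\partial_wf(t,y_{\xi'}+se,\theta')\,ds$ and
$B_2=\partial_wf(t,y_\xi,\theta)$ have norm at most $\ell$. The difference $Y-X$
starts from zero and solves
\[
  \tfrac{d}{dt}(Y-X)=(A+B_2H)(Y-X)+(B_2-B_1)e .
\]
Gr\"onwall's inequality and $|H|\le 1$ give the claim.
\end{proof}

The second class allows nonlinear dependence on $\theta$. Write
$u=(y_\xi,\dot y_\xi,\dots,y_\xi^{(n-1)})$, $u_0=u(0)$ and $\xi=(u_0,\theta)$. A
\emph{pseudolinear model} is a system
\begin{equation}
  y_{\xi,i}^{(n)}
  =\Phi_i\left(t,u,\frac{R_i(t,u,u_0,\theta)}{Q_i(t,u,u_0,\theta)}\right),
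  \qquad i=1,\dots,p,
  \label{eq:pseudo}
\end{equation}
with the following properties. The functions $\Phi_i,R_i,Q_i$ are real analytic,
$R_i$ and $Q_i$ are affine in $\theta$, $Q_i>0$ along the solutions, and the
derivative $\partial_3\Phi_i$ with respect to the last variable is positive. The
name is borrowed from optimization \cite{CC}. Examples are the Michaelis--Menten
equation $\dot y=-\theta_1y/(\theta_2+y)$ and the neural equation
$\dot y=-y+\tanh(Wy+b)$ with unknown $W$ and $b$.

Suppose now that the data are exact, $y=y_{\xi^*}$ with $\xi^*\in\Sp$, and let
\[
  Z=\{\xi\in\Sp: y_\xi=y\}
\]
be the set of exact fits. We call a model \emph{aligned} with constant
$\alpha\in(0,1]$ if the following holds for every pair with at least one member in
$Z$. Either $e\equiv v\equiv0$, or there are an integer $m\ge0$ and vectors
$a\ne0$ and $b$ such that, as $t\to0$,
\begin{equation}
  e(t)=t^m(a+o(1)),\qquad v(t)=t^m(b+o(1)),\qquad
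  \langle a,b\rangle\ge\alpha|a|^2 .
  \label{eq:aligned}
\end{equation}
We call an affine model \emph{analytic} if the coefficients of
$\theta\mapsto f(t,w,\theta)$ are real analytic in $(t,w)$ near the graph of $y$.
This property survives the cutoff.

\begin{prop}
\label{prop:aligned}
Every analytic affine model is aligned with $\alpha=1$. Every pseudolinear model
is aligned with some $\alpha>0$.
\end{prop}

\begin{proof}
Consider an affine model. If $e\equiv0$, then $v\equiv0$ by
Proposition~\ref{prop:volterra}. Otherwise we claim that $e$ has a finite order
$m$ at $0$. This is clear if $e(0)\neq0$. If $e(0)=0$, let $[0,t_1]$ be the
maximal interval on which $e$ vanishes, so that $t_1<1$. At $t_1$ both outputs
equal $y(t_1)$, hence both solutions are analytic near $t_1$. By maximality
$t_1=0$, and the claim follows. Proposition~\ref{prop:volterra} now gives
$v-e=O(t^{m+1})$, that is, $b=a$.

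In a pseudolinear model $e$ and $v$ are analytic on $[0,1]$, and their derivatives
of order less than $n$ agree at $0$. If $u_0\ne u_0'$, this gives
\eqref{eq:aligned} with $m<n$ and $b=a$. Let $u_0=u_0'$. Denote the right hand
side of \eqref{eq:pseudo} by $F(t,u,\theta)$, and let $u(t)$ belong to $\xi$. For
small $t$ we may define
\[
  g(t)=F(t,u(t),\theta)-F(t,u(t),\theta').
\]
Fix $i$, and let $R,Q$ and $R',Q'$ be the values of $R_i,Q_i$ at $(t,u(t),u_0)$
with parameters $\theta$ and $\theta'$. Put $w=R/Q$ and $w'=R'/Q'$. By affinity,
\begin{equation}
  \partial_\theta w\,(\theta-\theta')=\frac{(R-R')-w(Q-Q')}{Q}
  =\frac{Q'}{Q}\,(w-w').
  \label{eq:fraction}
\end{equation}
Therefore $\partial_\theta F\,(\theta-\theta')=\Gamma(t)g(t)$, where $\Gamma$ is
diagonal with entries
\[
  \Gamma_{ii}=\frac{Q'}{Q}\cdot
  \frac{\partial_3\Phi_i(t,u,w)}{\int_0^1\partial_3\Phi_i(t,u,w'+s(w-w'))\,ds}.
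\]
At $t=0$ these entries are positive and continuous on the compact set of pairs
with $u_0=u_0'$. So they are at least some $\alpha\in(0,1]$. Near $t=0$ we have
\[
  e^{(n)}=g+O\Bigl(\sum_{j<n}|e^{(j)}|\Bigr),\qquad
  v^{(n)}=\Gamma g+O\Bigl(\sum_{j<n}|v^{(j)}|\Bigr),
\]
with zero initial data. If $e\equiv0$, then $g$ and $v$ vanish near $0$, and so
$v\equiv0$. Otherwise $e=t^m(a+O(t))$ with $m\ge n$ and $a\neq0$, and the first
equation gives $g=\frac{m!}{(m-n)!}t^{m-n}(a+O(t))$. By Gr\"onwall's inequality,
the last term of the second equation is $O(t^{m-n+1})$. Integrating $n$ times, we
obtain \eqref{eq:aligned} with $b=\Gamma(0)a$.
\end{proof}

\section{The case of a fixed measure}
\label{sec:fixed}

We call $\sigma$ \emph{$\lambda$-discounting} if it has a density $\rho$ with
$\sigma([t,1])\le\rho(t)/\lambda$ for almost every $t$. The density proportional
to $\exp(-\lambda t)$ is an example, and so is the uniform density on
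$[0,1/\lambda]$ for $\lambda\geq1$. If $P$ is a real $C^1$ function with $P(0)=0$,
then Fubini's theorem gives
\[
  \|P\|_\sigma^2=\int_0^12P(t)\dot P(t)\,\sigma([t,1])\,dt
  \le\frac2\lambda\|P\|_\sigma\|\dot P\|_\sigma ,
\]
and we obtain the Hardy inequality
\begin{equation}
  \|P\|_\sigma\le\frac2\lambda\,\|\dot P\|_\sigma .
  \label{eq:hardy}
\end{equation}

In the next theorem the data need not come from the model. We put
$M_\sigma^2=\max_{\xi\in\Sp}\int|J_\xi|^2\,d\sigma$, and we call $\xi$
\emph{stationary} if $\langle\nabla\Lo_\sigma(\xi),\xi'-\xi\rangle\ge0$ for all
$\xi'\in\Sp$. Every local minimum on $\Sp$ is stationary.

\begin{theo}
\label{thm:fixed}
Consider an affine model and a $\lambda$-discounting measure $\sigma$ with
$\lambda>4\Lambda$. Put $\kappa=2\Lambda/(\lambda-2\Lambda)<1$. Let
$y\in L^2(\sigma)$ be arbitrary, $\Lo=\Lo_\sigma$ and $\Lo^*=\min_\Sp\Lo$.
\begin{enumerate}
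\item[(a)] For all $\xi,\xi'\in\Sp$,
\begin{equation}
  \Lo(\xi')\ge(1-\kappa^2)\,\Lo(\xi)+\langle\nabla\Lo(\xi),\xi'-\xi\rangle .
  \label{eq:convex}
\end{equation}
In particular, every stationary point has loss at most $\Lo^*/(1-\kappa^2)$.
\item[(b)] From any $\xi_0\in\Sp$, the iteration \eqref{eq:sgd} with
$\sigma_k=\sigma$ and $\zeta_k=0$ satisfies
\[
  (1-\kappa^2-2\eta M_\sigma^2)\,\frac1K\sum_{k<K}\Lo(\xi_k)
  \le\Lo^*+\frac{D^2}{2\eta K},\qquad K\ge1.
\]
Moreover, $M_\sigma\le2+4G/\lambda$.
\item[(c)] Let $\lambda\ge12\Lambda$. From any $\xi_0\in\Sp$, the Gauss--Newton
iteration, in which $\xi_{k+1}$ is any minimizer of
$\|y_{\xi_k}+J_{\xi_k}(\xi-\xi_k)-y\|_\sigma$ over $\xi\in\Sp$, satisfies
\[
  \Lo(\xi_k)^{1/2}\le2^{-k}\Lo(\xi_0)^{1/2}+3(\Lo^*)^{1/2}.
\]
\end{enumerate}
\end{theo}

\begin{proof}
We omit the index of the norm. The right hand side $P$ in
Proposition~\ref{prop:volterra} solves $\dot P=\Lambda(P+|e|)$, $P(0)=0$. By
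\eqref{eq:hardy}, $\|P\|\le(2\Lambda/\lambda)(\|P\|+\|e\|)$. Hence every pair in
$\Sp$ satisfies the cone condition
\begin{equation}
  \|v-e\|\le\kappa\|e\| .
  \label{eq:cone}
\end{equation}

(a) Put $r=y_\xi-y$. Then $\Lo(\xi')=\|r-e\|^2$, and so
\begin{align*}
  \Lo(\xi')-\Lo(\xi)-\langle\nabla\Lo(\xi),\xi'-\xi\rangle
  &=\|e\|^2+2\int\langle r,v-e\rangle\,d\sigma\\
  &\ge\|e\|^2-2\kappa\|r\|\|e\|\ge-\kappa^2\|r\|^2 .
\end{align*}

(b) Let $\xi^*$ minimize $\Lo$. The projection is non-expansive and
$|\nabla\Lo|^2\le4M_\sigma^2\Lo$. Thus \eqref{eq:convex} yields
\[
  |\xi_{k+1}-\xi^*|^2\le|\xi_k-\xi^*|^2
  -2\eta\bigl((1-\kappa^2)\Lo(\xi_k)-\Lo^*\bigr)+4\eta^2M_\sigma^2\Lo(\xi_k),
\]
and we sum over $k$. By the variational equation, $|J_\xi|\le P_1$, where
$\dot P_1=\Lambda P_1+G$ and $P_1(0)=1$. Applying \eqref{eq:hardy} to $P_1-1$
gives $\|P_1\|\le1+\frac12\|P_1\|+2G/\lambda$, and the bound on $M_\sigma$ follows.

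(c) Put $r_k=\Lo(\xi_k)^{1/2}$ and $r^*=(\Lo^*)^{1/2}$. By \eqref{eq:cone}, the
norm minimized in step $k$ differs from $\Lo(\xi)^{1/2}$ by at most
$\kappa(r_k+\Lo(\xi)^{1/2})$. Comparing $\xi=\xi_{k+1}$ with $\xi=\xi^*$, we get
\[
  (1-\kappa)\,r_{k+1}\le2\kappa\,r_k+(1+\kappa)\,r^* .
\]
Since $\kappa\le1/5$, this implies $r_{k+1}\le r_k/2+3r^*/2$.
\end{proof}

The exponential density is at least $\exp(-\lambda)$ on $[0,1]$. So for exact data
and $\lambda=12\Lambda$, part (c) reaches an \emph{unweighted} $L^2$ error
$\varepsilon$ in $O(1+\Lambda+\log_+(r_0/\varepsilon))$ steps. Rescaling an
interval $[0,T]$ to $[0,1]$ multiplies $\Lambda$ by $T$. At a fixed Lipschitz
constant, the number of steps is therefore linear in the horizon, even for chaotic
systems. The price of discounting is that the bound on the effect of noise is
multiplied by $\exp(\lambda/2)$ when we pass to the unweighted norm.

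\section{The case of a random measure}
\label{sec:random}

The measure of Theorem~\ref{thm:fixed} depends on the model. We now look for a
single random measure that serves all models. Let the $\sigma_k$ have the law of a
random probability measure $\sigma$, with $\sigma_k$ independent of
$(\sigma_j,\zeta_j)_{j<k}$. We write $\mu_j=\int t^j\,d\sigma$ for the moments, and
$\bar\sigma=\E\sigma$ for the expected measure.

The loss is formed with exact data $y=y_{\xi^*}$. Measurement noise $\omega(t)$ is
accounted for by the term $\zeta_k=-2\int J_{\xi_k}^\top\omega\,d\sigma_k$, and
the errors of the numerical solver can be included in $\zeta_k$ as well. The
errors need not be centred or independent.

\begin{theo}
\label{thm:random}
Consider a model that is aligned with constant $\alpha$, and let $\xi^*$ lie in
the relative interior of $\Sp$. Suppose that \eqref{eq:moment} holds and
$\eta M^2<\alpha$. Then there are $C>0$ and $q\in(0,1)$ such that, for every
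$\xi_0\in\Sp$ and all errors with $\E|\zeta_k|^2\le\delta^2$,
\[
  \bigl(\E\dist(\xi_k,Z)^2\bigr)^{1/2}\le C\,(q^k+\delta),\qquad k\ge0 .
\]
If $\delta=0$, then $\xi_k$ converges almost surely to a point of $Z$.
\end{theo}

For analytic affine models the step restriction is $\eta M^2<1$, which is the
usual stability condition for linear least squares.

\begin{proof}
We may assume that $Z\ne\Sp$. Put $U(\xi)=\dist(\xi,Z)^2$ and
$T_\sigma\xi=\Pi(\xi-\eta\nabla\Lo_\sigma(\xi))$. For $\xi\in\Sp$ and $z\in Z$,
let $e,v$ belong to the pair $(\xi,z)$, and define
\[
  \psi_{\xi,z}=\langle e,v\rangle-\eta M^2|e|^2 .
\]
We have $|\nabla\Lo_\sigma(\xi)|^2\le4M^2\int|e|^2\,d\sigma$. So, if $z$ is a point
of $Z$ nearest to $\xi$, then
\begin{equation}
  U(T_\sigma\xi)\le U(\xi)-4\eta\int\psi_{\xi,z}\,d\sigma .
  \label{eq:step}
\end{equation}

\emph{Step 1: the set of exact fits.} Let $E$ be the linear span of $\Sp-\xi^*$,
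and let $E_0=\{w\in E:J_{\xi^*}w\equiv0\}$. In an aligned model, $e\equiv0$ if and
only if $v\equiv0$. Applied to the pairs $(\xi^*,\xi)$, this gives
\[
  Z=\Sp\cap(\xi^*+E_0).
\]
Let $z\in Z$ and $w\in E$, and choose $s>0$ with $\xi'=\xi^*+sw\in\Sp$. Since
$J_z(z-\xi^*)\equiv0$, the function $v$ of the pair $(z,\xi')$ is $-sJ_zw$. Hence
$J_zw\equiv0$ if $w\in E_0$. If $w\notin E_0$, then $J_zw$ has no zero in some
interval $(0,\varepsilon)$, by \eqref{eq:aligned}. Condition \eqref{eq:moment}
with $j=1$ shows that $\bar\sigma$ gives positive mass to every such interval. By
compactness of $Z$ and of the unit sphere of $E\cap E_0^\perp$, there is $c_1>0$
with
\[
  \|J_zw\|_{\bar\sigma}\ge c_1\dist(w,E_0),\qquad z\in Z,\ w\in E .
\]

Choose $r>0$ such that $\Sp$ contains the ball of radius $r$ around $\xi^*$ in
$\xi^*+E$. Given $\xi\in\Sp\setminus Z$, let $w$ be the component of $\xi-\xi^*$
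orthogonal to $E_0$, and put $\xi^\circ=\xi^*-rw/|w|\in\Sp$. The point
$(r\xi+|w|\xi^\circ)/(r+|w|)$ lies in $Z$, at distance at most $|w|D/r$ from
$\xi$. As $\dist(\xi-z,E_0)=|w|$ for every $z\in Z$, we conclude that
\begin{equation}
  \|J_z(\xi-z)\|_{\bar\sigma}^2\ge c_2\,U(\xi),\qquad \xi\in\Sp,\ z\in Z,
  \label{eq:growth}
\end{equation}
with $c_2=(c_1r/D)^2$.

\emph{Step 2: near $Z$.} Let $z\in Z$ be nearest to $\xi$. By Taylor's formula,
both $e$ and $v$ equal $J_z(\xi-z)+O(U(\xi))$, uniformly in $t$ and $\xi$. Hence
\[
  \E\int\psi_{\xi,z}\,d\sigma
  =(1-\eta M^2)\,\|J_z(\xi-z)\|_{\bar\sigma}^2+O\bigl(U(\xi)^{3/2}\bigr).
\]
By \eqref{eq:step} and \eqref{eq:growth}, there are $U_0>0$ and $q_0\in(0,1)$ with
\begin{equation}
  \E\,U(T_\sigma\xi)\le q_0\,U(\xi)\qquad\text{if }U(\xi)\le U_0 .
  \label{eq:near}
\end{equation}

\emph{Step 3: far from $Z$.} Fix $\xi$ with $U(\xi)\ge U_0$, and $z\in Z$. By
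\eqref{eq:aligned}, $\psi_{\xi,z}(t)=t^{2m}(2\gamma+o(1))$, where
$2\gamma\ge(\alpha-\eta M^2)|a|^2>0$. Since $\psi_{\xi,z}$ is bounded, there is
$C_1>0$ with
\[
  \psi_{\xi,z}(t)\ge\gamma\,t^{2m}-C_1t^{2m+1},\qquad 0\le t\le1 .
\]
By \eqref{eq:moment} with $j=2m$ and $\varepsilon=\gamma/C_1$, the integral
$\int\psi_{\xi,z}\,d\sigma$ is positive with positive probability. So it exceeds
some $2h>0$ on an event of positive probability. The map
$(\xi,z)\mapsto\psi_{\xi,z}$ is continuous in the supremum norm. Therefore, on the
same event, the integral exceeds $h$ for all pairs in a neighbourhood of
$(\xi,z)$. Finitely many such neighbourhoods cover the compact set
$\{U\ge U_0\}\times Z$. By \eqref{eq:step}, there are $h_0,p_0>0$ with
\begin{equation}
  \Prob\bigl(U(T_\sigma\xi)\le U(\xi)-h_0\bigr)\ge p_0
  \qquad\text{if }U(\xi)\ge U_0 .
  \label{eq:far}
\end{equation}

\emph{Step 4: a global Lyapunov function.} Choose $\nu>0$ with
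$p_0\exp(\nu h_0)\ge2$. Put $\phi(s)=1-\exp(-\nu s)$ and $V=\phi\circ U$. If
$U(\xi)\ge U_0$, then \eqref{eq:far} and $V\le1$ give
\[
  \E\,V(T_\sigma\xi)\le1-2\exp(-\nu U(\xi))
  \le\bigl(1-\exp(-\nu D^2)\bigr)V(\xi).
\]
If $U(\xi)\le U_0$, then \eqref{eq:near} and Jensen's inequality give
$\E\,V(T_\sigma\xi)\le\phi(q_0U(\xi))$. The ratio $\phi(q_0s)/\phi(s)$ extends to
a continuous function on $[0,U_0]$ with values less than $1$. Thus there is
$q\in(0,1)$ such that $\E\,V(T_\sigma\xi)\le q^2V(\xi)$ on all of $\Sp$.

The function $s\mapsto\phi(s^2)^{1/2}$ is $\sqrt\nu$-Lipschitz, so the same holds
for $\sqrt V$. Also, $|\xi_{k+1}-T_{\sigma_k}\xi_k|\le\eta|\zeta_k|$. As $\sigma_k$
is independent of $\xi_k$, Minkowski's inequality yields
\[
  \bigl(\E V(\xi_{k+1})\bigr)^{1/2}
  \le q\,\bigl(\E V(\xi_k)\bigr)^{1/2}+\sqrt\nu\,\eta\,\delta .
\]
Together with $U\,\phi(D^2)/D^2\le V\le1$, this proves the estimate. If
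$\delta=0$, then $|\xi_{k+1}-\xi_k|\le2\eta M^2\dist(\xi_k,Z)$. So the steps are
almost surely summable, and the limit lies in $Z$.
\end{proof}

The moment condition cannot be weakened. To see this, take an integer $m\ge1$ and
a number $B\geq2$, and consider the fully observed affine model
\begin{equation}
  \dot x_1=m\theta\,t^{m-1},\qquad \dot x_2=(m+1)B\theta\,x_1,\qquad x(0)=0,
  \label{eq:trap}
\end{equation}
with $\theta\in[-2,2]$ and $\theta^*=-1$. Its output is
$(\theta t^m,B\theta^2t^{m+1})$. So $\theta^*$ is the only exact fit,
$M^2\ge1+16B^2$, and
\begin{equation}
  \Lo_\sigma'(\theta)
  =2(\theta+1)\bigl(\mu_{2m}-2B^2\theta(1-\theta)\,\mu_{2m+2}\bigr).
  \label{eq:trapgrad}
\end{equation}

\begin{theo}
\label{thm:necessary}
If \eqref{eq:moment} fails, then $m$ and $B$ can be chosen with the following
property. For every step size with $\eta M^2<1$, the iteration \eqref{eq:sgd} for
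the model \eqref{eq:trap}, with $\zeta_k=0$, almost surely never leaves $[1/4,2]$
if it starts there.
\end{theo}

\begin{proof}
There are $j$ and $\varepsilon\in(0,1]$ such that $\mu_{j+1}\ge\varepsilon\mu_j$
almost surely. By the Cauchy--Schwarz inequality, $\mu_{i+1}^2\le\mu_i\mu_{i+2}$.
Hence $\mu_{i+1}\ge\varepsilon\mu_i$ for all $i\ge j$; this is trivial once a
moment vanishes. Take $m\geq1$ with $2m\ge j$, and $B=2/\varepsilon$. Then
$B^2\mu_{2m+2}\ge4\mu_{2m}$ and $\eta\le1/(16B^2)\le1/64$.

On $[1/4,3/4]$ we have $\theta(1-\theta)\ge3/16$, so $\Lo_\sigma'\le0$ by
\eqref{eq:trapgrad}. On $[3/4,1]$ we have $\eta\Lo_\sigma'\le4\eta\le1/16$. On
$[1,2]$ we have $\Lo_\sigma'\le6+4B^2\theta(\theta^2-1)$, and so
\[
  \theta-\eta\Lo_\sigma'(\theta)\ge\frac{\theta(5-\theta^2)}4-\frac6{64}
  \ge\frac12-\frac6{64}>\frac14 .
\]
In all three cases the next iterate lies in $[1/4,2]$.
\end{proof}

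A deterministic measure never satisfies \eqref{eq:moment}, so no fixed measure
serves all affine models. The model \eqref{eq:trap} also shows that the threshold
$\lambda>4\Lambda$ of Theorem~\ref{thm:fixed} is sharp up to a constant factor.
Indeed, for $m=1$ we have $\Lambda=8B$, and the exponential density with
$\lambda\ge1$ has $\mu_4/\mu_2\ge c\lambda^{-2}$ with an absolute $c>0$. If $B$ is
a large enough constant multiple of $\lambda$, then
$\Lo_\sigma'(1/2)<0<\Lo_\sigma'(1)$, and there is a spurious local minimum.

We can now return to the observation of \cite{FMS}. By a \emph{normal window} we
mean the normal distribution with centre $c\in\R$ and a fixed standard deviation
$s>0$, conditioned to $[0,1]$.

\begin{cor}
\label{cor:windows}
A random measure gives almost sure convergence to an exact fit for all analytic
affine models with $\xi^*$ in the relative interior of $\Sp$, all initial guesses
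and all steps with $\eta M^2<1$, if and only if \eqref{eq:moment} holds. Here the
gradients are exact. Moreover, the following statements hold.
\begin{enumerate}
\item[(a)] The Dirac measure at a uniformly distributed time satisfies
\eqref{eq:moment}.
\item[(b)] A normal window with a random centre satisfies \eqref{eq:moment} if and
only if the law of the centre is not supported on any half-line $[c_0,\infty)$.
\item[(c)] A normal window has uniform expectation if and only if its centre is
distributed as $\tau+s\,\mathcal N$, where $\tau$ is uniform on $[0,1]$ and
$\mathcal N$ is an independent standard normal variable. In this case
\eqref{eq:moment} holds.
\end{enumerate}
\end{cor}

\begin{proof}
The equivalence follows from Proposition~\ref{prop:aligned} and
Theorems~\ref{thm:random} and~\ref{thm:necessary}. For the Dirac measure at
$\tau>0$ we have $\mu_{j+1}/\mu_j=\tau$, which proves (a). For a window,
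$\mu_{j+1}/\mu_j$ is the mean of the density proportional to
$t^j\exp((2ct-t^2)/(2s^2))$ on $[0,1]$. This mean is positive and continuous in
$c$. It tends to $0$ as $c\to-\infty$, and to $1$ as $c\to\infty$. This proves (b).

Let $g_s$ be the centred normal density with standard deviation $s$, let
$w(c)=\int_0^1g_s(t-c)\,dt$, and let $\pi$ be the law of the centre. The
expectation is uniform if and only if
\[
  \int g_s(t-c)\,\frac{d\pi(c)}{w(c)}=1\qquad\text{for almost every }t\in(0,1).
\]
This holds for $d\pi=w\,dc$, which is the law of $\tau+s\,\mathcal N$. Conversely,
the identity prescribes the two-sided Laplace transform of the measure
$g_s(c)\,d\pi(c)/w(c)$ on an open interval, and so it determines $\pi$. The last
claim follows from (b).
\end{proof}

Thus exactly uniform expectation forces a normal window to be centred far to the
left from time to time, where it acts as a discounting measure. Approximate
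uniformity is not enough. Truncating the law of the centre from below may change
$\bar\sigma$ arbitrarily little, yet it destroys \eqref{eq:moment}.

The constants of Theorem~\ref{thm:random} come from compactness, and the wait for
an escape can be long. Take \eqref{eq:trap} with $m=1$ and $B=3$, and let
$\bar\sigma$ be uniform. By \eqref{eq:trapgrad}, $\Lo_\sigma'$ is bounded, and its
expectation is bounded above by a negative constant on $[1/4,3/4]$. So there is
$s>0$ such that $\E\exp(s\Lo_\sigma'(\theta))\le1$ on this interval. Let $\eta$ be
small and $\zeta_k=0$. From $\theta_k>3/4$, one step leads to
$\theta_{k+1}\geq1/2$. Hence, as long as $\theta_k\ge1/4$, the conditional
expectation of $\exp(-s\theta_k/\eta)$ grows by at most $\exp(-s/(2\eta))$ in a
step. By Markov's inequality for the stopped process, an iteration started in
$[1/2,2]$ gets below $1/4$ within $k$ steps with probability at most
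$(k+1)\exp(-s/(4\eta))$. When $\Lambda$ is known, Theorem~\ref{thm:fixed} avoids
this wait.

\section{Application of the general theory}
\label{sec:application}

In this section only the first component of the state is observed, and the hidden
components may enter the equation in an arbitrary rational way.

\subsection{The case of the original parameters}

In the original parameters, no choice of the measure helps in general. Consider
\[
  \dot x_1=\theta x_2+\theta t^2/2,\qquad \dot x_2=2\theta,\qquad x(0)=0,
\]
with $\theta\in[-2,2]$ and $\theta^*=-1$. The output $x_1=\theta^2t^2+\theta t^3/6$
determines $\theta$. Nevertheless,
\[
  \Lo_\sigma'(\theta)
  =2(\theta+1)\int t^4\,(\theta-1+t/6)(2\theta+t/6)\,d\sigma\le0
\]
for all $\theta\in[1/4,3/4]$ and \emph{every} $\sigma$. If $\eta$ is so small that
every step is shorter than $1/2$, then the descent never leaves $[1/4,2]$, however
the measures are chosen.

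\subsection{The case of a lifted equation}

We remove such traps by changing the model. Following the input-output approach of
differential algebra \cite{LG}, we eliminate the hidden states. The elimination is
classical, and we include the proof because we need a degree bound that does not
depend on the coefficients.

\begin{prop}
\label{prop:elimination}
Let $x\colon[0,1]\to\R^d$ solve $\dot x=F(x)/F_0(x)$, where $F_0$ and the
components of $F$ are polynomials of degree at most $r$, and $F_0(x(t))\ne0$. Put
$y=x_1$, $u=(y,\dots,y^{(d)})$ and $\Delta=(d+1)(1+2dr)^d$. Then there are
polynomials $R,Q$ of degree at most $\Delta$ such that $Q(u)\,y^{(d+1)}=R(u)$, and
$Q(u(t))\neq0$ for all but finitely many $t\in[0,1]$.
\end{prop}

\begin{proof}
By induction, $y^{(j)}$ is a polynomial in $x$ of degree at most $1+2jr$, divided
by $F_0(x)^{2j}$. So the components of $u$ are rational functions of $x$ with
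common denominator $F_0^{2d}$, and with numerators and denominator of degree at
most $c=1+2dr$. Substitute them into a polynomial $P$ of degree at most $\Delta$
in $d+1$ variables, and multiply by $F_0^{2d\Delta}$. This maps $P$ linearly to a
polynomial in $x$ of degree at most $c\Delta$. The map has a non-trivial kernel,
since
\[
  \binom{c\Delta+d}{d}\le c^d\binom{\Delta+d}{d}<\binom{\Delta+d+1}{d+1}.
\]

Let $P$ be a non-zero polynomial of least degree with $P(u(t))\equiv0$. It is not
constant. Let $y^{(i)}$ be the highest derivative occurring in it, and let $Q$ be
the partial derivative of $P$ with respect to this variable. By minimality, the
analytic function $Q(u(t))$ is not identically zero, so it has finitely many zeros
in $[0,1]$. We differentiate the identity $P(u(t))=0$ exactly $d+1-i$ times. This
does not increase the degree, and it gives the required equation.
\end{proof}

Put $n=d+1$, and consider the scalar equation
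\begin{equation}
  y_\xi^{(n)}=\frac{R_\theta(u-u_0)}{Q_\theta(u-u_0)},\qquad
  u=(y_\xi,\dots,y_\xi^{(n-1)}),\qquad u(0)=u_0 .
  \label{eq:lift}
\end{equation}
Here $R_\theta$ and $Q_\theta$ are polynomials of degree at most $\Delta$ with
$Q_\theta(0)=1$, the vector $\theta$ lists all their other coefficients, and
$\xi=(u_0,\theta)$. This model depends only on $d$ and $r$. By
Proposition~\ref{prop:elimination}, for all but finitely many starting times $t_0$
there is $\xi^*$ such that $y(t_0+t)=y_{\xi^*}(t)$ for small $t\geq0$. It does not
matter how the original system depends on its own parameters.

Let $\Sp$ be any compact convex set containing $\xi^*$. Choose a ball around $0$
on which $Q_\theta\ge1/2$ for all $\theta$ occurring in $\Sp$. Then choose
$T_0\in(0,1]$, depending only on $\Sp$, such that all solutions exist on $[0,T_0]$
and $u-u_0$ stays in this ball.

\begin{theo}
\label{thm:rational}
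Consider the model \eqref{eq:lift} with $\Sp$, $\xi^*$ and $T_0$ as above.
\begin{enumerate}
\item[(a)] The outputs $t\mapsto y_\xi(T_0t)$ form an aligned model. So, if $\xi^*$
is in the relative interior of $\Sp$, Theorem~\ref{thm:random} applies to every
random measure satisfying \eqref{eq:moment}.
\item[(b)] Let $\kappa\in(0,1)$, and let $\sigma$ be uniform on $[0,T]$, where
$T>0$ is small enough depending on $\Sp$, $\xi^*$ and $\kappa$. Then, for
arbitrary data, \eqref{eq:convex} holds with $\xi'=\xi^*$ and all $\xi\in\Sp$. The
convergence estimate of Theorem~\ref{thm:fixed}(b) holds with $\Lo_\sigma(\xi^*)$
in place of $\Lo^*$. In particular, for exact data, every stationary point in
$\Sp$ is an exact fit.
\end{enumerate}
\end{theo}

\begin{proof}
The model is pseudolinear on $[0,T_0]$. The proof of
Proposition~\ref{prop:aligned} does not depend on the length of the interval, and
\eqref{eq:aligned} is invariant under rescaling time. This proves (a).

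For (b), it suffices to prove \eqref{eq:cone} for the pairs $(\xi,\xi^*)$, since
the corresponding parts of the proof of Theorem~\ref{thm:fixed} use nothing else.
Let $T\le T_0$, let $\|\cdot\|_\infty$ be the supremum norm on $[0,T]$, and put
\[
  [w]_T=\sum_{j=0}^nT^j\|w^{(j)}\|_\infty .
\]
All constants below are independent of $T$ and of the pair. Take any pair
$(\xi,\xi')$ in $\Sp$, and put $e_*=\max_{j<n}\|e^{(j)}\|_\infty$. Let $g$ be the
difference between $R_\theta/Q_\theta$ and $R_{\theta'}/Q_{\theta'}$, both
evaluated at the function $u-u_0$ belonging to $\xi$. Then $e^{(n)}=g+O(e_*)$. We
have $v^{(j)}(0)=e^{(j)}(0)=O(e_*)$ for $j<n$. So \eqref{eq:fraction} turns the
variational equation into
\[
  v^{(n)}=\frac{Q_{\theta'}(u-u_0)}{Q_\theta(u-u_0)}\,g
  +O\Bigl(e_*+\sum_{j<n}|v^{(j)}|\Bigr).
\]
The quotient is $1+O(T)$, because $u-u_0=O(T)$ and both polynomials equal $1$ at
the origin. Hence $h=v-e$ has zero initial data, and
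\[
  |h^{(n)}|\le C\sum_{j<n}|h^{(j)}|+C\bigl(e_*+T\|e^{(n)}\|_\infty\bigr)
  \le C\sum_{j<n}|h^{(j)}|+CT^{1-n}[e]_T .
\]
Gr\"onwall's inequality gives $\|h^{(n)}\|_\infty\le C'T^{1-n}[e]_T$, and we have
$\|h^{(j)}\|_\infty\le T^{n-j}\|h^{(n)}\|_\infty$. Therefore
\begin{equation}
  [v-e]_T\le C_2T\,[e]_T .
  \label{eq:scaled}
\end{equation}

It remains to bound $[e]_T$ by $\|e\|_\sigma$ when $\xi'=\xi^*$. The functions
$J_{\xi^*}w$, $w\in\R^N$, form a fixed finite-dimensional space of analytic
functions. By Gaussian elimination, it has a basis $b_i(t)=t^{m_i}(1+O(t))$ with
distinct exponents $m_i$. As $T\to0$, the functions $s\mapsto T^{-m_i}b_i(Ts)$
converge in $C^n[0,1]$ to the linearly independent monomials $s^{m_i}$.
Consequently, for all small $T$,
\[
  [J_{\xi^*}w]_T\le C_3\|J_{\xi^*}w\|_\sigma,\qquad w\in\R^N .
\]
Let $e=y_\xi-y_{\xi^*}$ and $v^*=J_{\xi^*}(\xi-\xi^*)$. Applying
\eqref{eq:scaled} to the reversed pair $(\xi^*,\xi)$ gives
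$[v^*-e]_T\le C_2T[e]_T$. Since $\|\cdot\|_\sigma\le[\,\cdot\,]_T$, we obtain
\[
  [e]_T\le C_3\|v^*\|_\sigma+C_2T[e]_T
  \le C_3\|e\|_\sigma+(1+C_3)C_2T[e]_T .
\]
For small $T$ it follows that $[e]_T\le2C_3\|e\|_\sigma$. Now \eqref{eq:scaled}
for the pair $(\xi,\xi^*)$ yields $\|v-e\|_\sigma\le2C_2C_3T\|e\|_\sigma$, which is
\eqref{eq:cone} once $T$ is small.
\end{proof}

An exact fit on the window determines the whole output, by analytic continuation.
Theorem~\ref{thm:rational} is a statement about the landscape, and we make no
claim of efficiency: the lifted model is large, and a short window is sensitive to
noise. For concrete systems a much smaller lift may work on the whole interval, as
the next section shows.

\section{Examples}
\label{sec:examples}

We treat the two systems used in the experiments of \cite{FMS}. In both, only the
first component is observed. We use the cutoff of Section~\ref{sec:general}, and
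any compact convex search space that contains the true point in its interior.

The first system is the epidemic model
\[
  \dot S=-\beta IS/10,\qquad \dot I=\beta IS/10-\gamma I,
\]
with positive parameters and initial values. The function $q=\log S$ satisfies
$\dot q=-\beta I/10$, and hence $\ddot q=\frac{d}{dt}(\beta S/10-\gamma q)$.
Integrating, as in the classical reduction of Kermack and McKendrick \cite{KM},
we get
\[
  \dot S=\theta_1S+\theta_2S^2+\theta_3S\log S,\qquad
  \theta_2=\beta/10,\quad\theta_3=-\gamma .
\]
After a cutoff with positive values, this is a fully observed analytic affine
model. It has four unknowns, like the original one. The functions $1$, $S$ and
$\log S$ are linearly independent along the trajectory, so $Z$ is a single point.
Theorems~\ref{thm:fixed} and~\ref{thm:random} apply, and for exact data they
recover $\beta$, $\gamma$, $S(0)$ and $I(0)=-10\,\dot q(0)/\beta$ from any initial
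guess.

The second system is that of Lotka and Volterra,
\[
  \dot x_1=(a-bx_2)x_1,\qquad \dot x_2=(dx_1-c)x_2,
\]
with positive parameters and a positive, non-constant solution. The function
$q=\log x_1$ satisfies $\ddot q=(\dot q-a)(d\exp q-c)$. With a new hidden variable
$w$, this becomes
\[
  \dot q=w+\theta_1\exp q+\theta_2q,\qquad \dot w=\theta_3\exp q+\theta_4,
  \qquad \theta=(d,-c,-ad,ac).
\]
If the four components of $\theta$ are regarded as free, this is an analytic affine
model with output $q$. Thus one extra parameter suffices for
Theorems~\ref{thm:fixed} and~\ref{thm:random} to apply to the logarithmic loss.
Theorem~\ref{thm:random} also applies to the squared error of $x_1=\exp q$.
Indeed, passing to this output multiplies the two leading coefficients in
\eqref{eq:aligned} by a secant slope and a tangent slope of the exponential
function, and their ratio is bounded below on $\Sp$.

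Again $Z$ is a single point. Otherwise $x_1\dot q$, $\dot q$, $x_1$ and $1$ would
be linearly dependent along the trajectory, and so would $x_1x_2$, $x_2$, $x_1$
and $1$. By analyticity, the whole closed orbit would then lie on a hyperbola or
on at most two lines, which is impossible. The descent therefore recovers $a$,
$c$, $d$, $x_1(0)$ and $bx_2(0)$. This is everything that the data determine,
since rescaling $x_2$ changes $b$ and $x_2(0)$ without changing $x_1$.

\end{document}
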